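# Multiplicative Iterative Algorithms for Convex Programming: An Exact Criterion for Convergence with Uncapped Relaxation

Claude

*Autonomous unpublished manuscript*

We consider the iteration $x_j^{n+1}=x_j^n\varphi(\omega_n[\nabla l(x^n)]_j)$ for minimizing a convex function $l$ over the nonnegative orthant. The multiplier $\varphi(t)=1-t+O(t^2)$ is continuous and positive on $[-\tau,\tau]$. The parameters $\omega_n$ must keep the arguments of $\varphi$ in this interval and satisfy Armijo's inequality, but they need not be bounded. If $\varphi(t)\ge e^{-t}$ throughout, then every bounded sequence of iterates converges, with finite length in the square root of the Kullback-Leibler divergence, even for nondifferentiable $l$. The limit is a minimizer when $\sum\omega_n=\infty$. For every other multiplier, and every Armijo constant below $1/2$, the iterates of the uncapped Armijo rule fail to converge for some starting point and some $C^\infty$ convex function on $\mathbb R^{11}$ with compact level sets. Eggermont's multiplier $1/(1+t)$ satisfies the criterion, and the EM-type multiplier $1-t$ does not.

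*Key words:* multiplicative iterative algorithms, convex optimization, Kullback-Leibler divergence, Armijo rule, finite length.

## 1. Introduction

Let $l$ be convex. We are concerned with solving

$$\text{minimize } l(x)\quad\text{subject to } x\in\mathbb R^N_+ \tag{1.1}$$

by algorithms of the form

$$x^0>0,\qquad x_j^{n+1}=x_j^n\,\varphi(\omega_n g_j^n),\quad j=1,\dots,N, \tag{1.2}$$

where $g^n$ is the gradient, or a subgradient, of $l$ at $x^n$. The choice $\varphi(t)=1/(1+t)$ is the explicit algorithm of Eggermont [8]. The choice $e^{-t}$ is the exponentiated gradient method, and $1-t$ gives the family containing the EM algorithm.

The main theorem of [8], Theorem 5.2, says that the explicit algorithm converges to a solution of (1.1) if $l$ has compact level sets and a locally Lipschitz gradient, and $\omega_n$ is given by a formula containing a Lipschitz constant and a fixed cap. In terms of the Kullback-Leibler divergence

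$$d(z\|x)=\sum_j \big(z_j\log(z_j/x_j)+x_j-z_j\big),$$

the proof rests on the inequality

$$d(z\|x^{n+1})\le d(z\|x^n)+\text{const}\cdot\omega_n\,[l(x^n)-l(x^{n+1})] \tag{1.3}$$

for accumulation points $z$. The cap makes the last term summable. Eggermont remarks that he has no such inequality for $\varphi(t)=1-t$, and leaves the convergence of that algorithm open.

For $\varphi(t)=1-t$ with a line search, Iusem [10] showed that accumulation points are solutions, and obtained full convergence in special cases. Iusem, Svaiter and Teboulle [11] obtained full convergence for a class of multiplicative methods, without bounded level sets, by regularizing the line search. For the exponentiated gradient method there are rates and weaker smoothness requirements; see Auslender and Teboulle [1], Bauschke, Bolte and Teboulle [2], Li and Cevher [12], and Malitsky and Posch [13]. The usual route to full convergence is to restrict the steps so that $d(z\|x^n)$ decreases up to summable errors. Chen and So [5] and Chen, Fan and So [4] use Kurdyka-Łojasiewicz inequalities instead. These give convergence and finite length for subanalytic or definable objectives, but convex functions need not satisfy them.

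We determine for which $\varphi$ sufficient decrease of $l$ is by itself enough. Under the assumptions of Section 2, the criterion is

$$\varphi(t)\ge e^{-t}\quad\text{for all }|t|\le\tau. \tag{1.4}$$

If (1.4) holds, then for every convex $l$ and all parameters giving sufficient decrease,

$$\sum_{n<T}\sqrt{d(x^{n+1}\|x^n)}\ \le\ C\,\max_{n\le T}\sqrt{d(x^n\|x^0)}, \tag{1.5}$$

with $C$ independent of $l$, $x^0$, $T$ and the $\omega_n$ (Theorem 5.1). This removes the Lipschitz condition, the formula for $\omega_n$ and the cap from Eggermont's theorem, and strengthens its conclusion to finite length. If (1.4) fails at a single point and the Armijo constant is below $1/2$, then convergence itself can fail, for an objective satisfying all of Eggermont's assumptions (Theorem 6.5). In that example the $\omega_n$ are necessarily unbounded.

The Euclidean counterpart of (1.5) is the finite length of self-contracted curves; see Manselli and Pucci [14], Daniilidis et al. [6], and, for gradient descent with short steps, Gupta, Balakrishnan and Ramdas [9]. From Zolotov [15] we take the plan of extracting from a long sequence many points of which no three are aligned, and excluding these by a Ramsey argument; see also Durand-Cartagena and Tyson [7]. Zolotov's extraction uses the triangle inequality and exact monotonicity. We have neither, so Section 4 proceeds differently. In Section 6 we follow Bolte and Pauwels [3] in designing an orbit first and fitting a smooth convex function to it afterwards.

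## 2. Assumptions

Products, quotients and functions of vectors are taken componentwise, and $|\cdot|$ is the Euclidean norm.

**2.1** The function $l:\mathbb R^N_+\to(-\infty,\infty]$ is convex and lower semicontinuous. It is finite at each $x^n$, and $l(z)\ge l(x^n)+\langle g^n,z-x^n\rangle$ for all $z\ge0$.

**2.2** The multiplier $\varphi:[-\tau,\tau]\to(0,\infty)$ is continuous, and

$$|\varphi(t)-1+t|\le\beta t^2 . \tag{2.1}$$

Hence $\psi=-\log\varphi$ satisfies $\psi(t)=t+O(t^2)$.

**2.3** Fix $0<\sigma<1$, and put $t^n=\omega_ng^n$ and $v_n^2=\sum_jx_j^n(t_j^n)^2$. Each $\omega_n>0$ is *admissible*, meaning that

$$\|t^n\|_\infty\le\tau,\qquad l(x^n)-l(x^{n+1})\ \ge\ \sigma\omega_n\sum_jx^n_j(g_j^n)^2=\sigma v_n^2/\omega_n . \tag{2.2}$$

Eggermont's parameters are admissible with $\tau=1/2$ and $\sigma=1/4$ by [8, Corollary 4.4]. Under his assumptions they are bounded away from zero.

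Suppose $l$ is finite and differentiable on the open orthant, and hence $C^1$ there. *Armijo's rule* takes for $\omega_n$ the largest admissible number of the form $2^k$, $k\in\mathbb Z$, with $\omega_n=1$ if $g^n=0$. A step with parameter $\omega$ decreases $l$ by $\omega\sum_jx_jg_j^2+o(\omega)$, locally uniformly in $x>0$. So every positive point with nonzero gradient has a neighborhood on which all sufficiently small $\omega$ are admissible. In particular the rule is well defined.

We also use the Hellinger distance $h(x,y)=|\sqrt x-\sqrt y|$. Applying $\log s\le s-1$ to $s=\sqrt{x_j/y_j}$ gives

$$h(x,y)^2\le d(y\|x). \tag{2.3}$$

## 3. Near monotonicity of the algorithms

We first show that the error in (1.3) is controlled by the distance from $x^n$ to the later iterates.

**Lemma 3.1.** *Let $B=4/\sigma^2+2\tau/\sigma$. For all $c>n$,*

$$\langle t^n,x^n-x^c\rangle\ge\sigma v_n^2\qquad\text{and}\qquad v_n^2\le B\,h(x^n,x^c)^2 .$$

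**Proof.** The first inequality follows from $\langle t^n,x^n-x^c\rangle\ge\omega_n[l(x^n)-l(x^c)]$ and (2.2). With $u=\sqrt{x^c}-\sqrt{x^n}$ we have $x^c-x^n=2\sqrt{x^n}\,u+u^2$. Therefore

$$\sigma v_n^2\le2v_n|u|+\tau|u|^2\le\tfrac\sigma2v_n^2+(\tfrac2\sigma+\tau)|u|^2. \qquad\square$$

For every multiplier and every $z\ge0$,

$$d(z\|x^{n+1})-d(z\|x^n)=\sum_j\big[z_j\psi(t_j^n)+x_j^n(\varphi(t_j^n)-1)\big]. \tag{3.1}$$

**Lemma 3.2.** *Assume (1.4). Then for all $z\ge0$,*

$$d(z\|x^{n+1})\le d(z\|x^n)-\langle t^n,x^n-z\rangle+\beta v_n^2 . \tag{3.2}$$

*For fixed $T$, put $e_n=\min_{n<k\le T}h(x^n,x^k)$ and $A=\beta B$. Then*

$$d(x^c\|x^{n+1})\le d(x^c\|x^n)+Ae_n^2,\qquad 0\le n<c\le T. \tag{3.3}$$

**Proof.** Insert $\psi(t)\le t$ and (2.1) in (3.1). Then take $z=x^c$ and use Lemma 3.1. □

## 4. The length of a nearly monotone sequence

In this section $x^0,\dots,x^T$ are arbitrary positive vectors satisfying (3.3) for some $A\ge0$. Write $F(a,c)=d(x^c\|x^a)$ for $a\le c$.

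**Lemma 4.1.** *Let $m=2^{N2^N}+1$. Among any $m$ indices there are $a<b<c$ with*

$$F(a,c)-F(b,c)\ge\frac1{2N}\sqrt{F(a,b)F(b,c)} .$$

**Proof.** Let $p,q,r$ be positive numbers with $q$ between $p$ and $r$. Then

$$d(r\|p)-d(r\|q)=(r-q)\log(q/p)+d(q\|p),$$

and both terms on the right are nonnegative. Put $u=\log(p/q)$, so that $d(q\|p)=q(e^u-1-u)$.

If $u\le1$, then $d(q\|p)\le qu^2$. Since $d(r\|q)\le(r-q)^2/q$, the first term is at least $\sqrt{d(q\|p)d(r\|q)}$. If $u>1$, then $r\le q$, so $d(r\|q)\le q\le2d(q\|p)$ and we use the second term. In both cases

$$d(r\|p)-d(r\|q)\ge\tfrac12\sqrt{d(q\|p)\,d(r\|q)}. \tag{4.1}$$

Color each pair $a<b$ of the given indices by the set $\{j:x_j^b\ge x_j^a\}$ together with a coordinate contributing most to $F(a,b)$. There are at most $N2^N$ colors. Let $S(b)$ be the set of colors of the pairs $(a,b)$ with $a<b$. Two indices $b<c$ have $S(b)=S(c)$, so some pair $(a,b)$ has the color of $(b,c)$. Now (4.1) applies in every coordinate, and the common dominant coordinate supplies the required amount. □

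Put $s_n=\sqrt{F(n,n+1)}$, so that $e_n\le s_n$ by (2.3). The *steps* of an index interval $J=[a,b]$ are the $n$ with $a\le n<b$. Define

$$L(a,b)=\sum_{a\le n<b}s_n,\qquad Q(a,b)=\sum_{a\le n<b}e_n^2,\qquad R(a,b)=\max_{a\le c\le b}\sqrt{F(a,c)},$$

also written $L(J)$, $Q(J)$, $R(J)$. By (3.3),

$$R(n+1,b)^2\le R(n,b)^2+Ae_n^2 . \tag{4.2}$$

Let $K\ge1$. Call $J$ *$K$-long* if $L(J)>KR(J)$, which forces $R(J)>0$. Call it *$K$-critical* if in addition no $[n,b]$ with $n>a$ is $K$-long. With $\lambda=1+\sqrt{1+A}$, a $K$-critical interval satisfies

$$L(n,b)\le\lambda KR(n,b),\qquad a\le n\le b. \tag{4.3}$$

For $n>a$ this follows from the definition. For $n=a$, use $L(a,b)\le s_a+KR(a+1,b)$, (4.2), and $e_a\le s_a\le R(a,b)$.

**Lemma 4.2.** *If $J$ is $K$-long, then*

$$R(J)^2+2AQ(J)\le\varepsilon(K)R(J)L(J),\qquad \varepsilon(K)=(1+2A+8A\,3^N)K^{-1/(N+1)} .$$

**Proof.** Put $\kappa=K^{-1/(N+1)}$ and drop the argument $J=[a,b]$. The steps with $e_n\le\kappa R$ contribute at most $\kappa RL$ to $Q$.

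For the other steps, the points $\sqrt{x^n}$ are more than $\kappa R$ apart and lie within distance $R$ of $\sqrt{x^a}$. Comparing volumes, there are at most $(3/\kappa)^N$ of them. Each has $e_n\le h(x^n,x^b)\le2R$. Thus $Q\le\kappa RL+4(3/\kappa)^NR^2$. Finally, $R^2\le RL/K=\kappa^{N+1}RL$. □

Fix $\eta=1/(32N\lambda^2)$. A *weight* $\mu$ on $J$ attaches a nonnegative number to each step, and $\mu(J')$ denotes the sum over the steps of $J'\subset J$. We say that $(J,\mu)$ has *order $K$* if $J$ is $K$-critical and $\mu(J)\le\eta L(J)/(\lambda K)$. By (4.3) this implies $\mu(J)\le\eta R(J)$.

The next lemma finds a subinterval on which the divergence to some distant later point hardly changes.

**Lemma 4.3.** *For each $K'\ge1$ there is $K=K(K',N,A)$ with the following property. If $(J,\mu)$ has order $K$, then there are an interval $J'\subset J$ and an index $z\in J$ strictly to its right such that*

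(i) *$F(n,z)\ge R(J)^2/(8\lambda^2)$ for all $n\in J'$;*

(ii) *$(J',\mu+\nu/R(J))$ has order $K'$, where $\nu$ attaches to step $n$ the number $F(n,z)-F(n+1,z)+Ae_n^2\ge0$.*

**Proof.** Choose $K\ge\max(64,8K')$ with $\varepsilon(K)\le\eta/(8\lambda K')$. Write $J=[a,b]$, $R=R(J)$, $L=L(J)$, and

$$G(n)=R(n,b)^2+2AQ(n,b).$$

By (4.2), $G(n)-G(n+1)\ge Ae_n^2$. By Lemma 4.2, $G(a)\le\varepsilon(K)RL$. In particular every step of $J$ has $s_n^2\le G(a)\le RL\le L^2/64$.

Let $b''$ be the largest index with $L(b'',b)\ge L/2$. Since $s_{b''}\le L/8$, we have $L(a,b'')\ge3L/8$. Remove $K'$-critical intervals from the right end of $[a,b'']$ for as long as possible. The remainder starts at $a$ and is not $K'$-long, so its length is at most $K'R\le L/8$. The removed intervals therefore have total length at least $L/4$.

For a removed interval $J'=[a',b']$ put $\Delta=G(a')-G(b')$. The sum of $\mu(J')+\Delta/R$ over all of them is at most $\mu(J)+\varepsilon(K)L\le\eta L/(4\lambda K')$. So one of them satisfies

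$$\mu(J')+\Delta/R\le\frac{\eta L(J')}{\lambda K'}\le\eta R(J'). \tag{4.4}$$

Put $f=R(b',b)$. By (4.3), $f\ge L/(2\lambda K)\ge R/(2\lambda)>0$. Choose $z\in(b',b]$ with $F(b',z)=f^2$. Then

$$\nu(J')=F(a',z)-f^2+AQ(J')\le\Delta,$$

and (ii) follows from (4.4).

Also by (4.4), $\Delta\le2\lambda\eta fR(J')\le fR(J')/4$. Since $R(J')^2\le R(a',b)^2\le f^2+\Delta$, we obtain $R(J')\le2f$. Hence $AQ(J')\le\Delta\le f^2/2$. For $n\in J'$, (3.3) now gives $F(n,z)\ge f^2-AQ(J')\ge f^2/2$, which proves (i). □

**Proposition 4.4.** *There is a constant $C=C(N,A)$ such that $L(0,T)\le CR(0,T)$.*

**Proof.** Take $m$ from Lemma 4.1. Put $K_{m+1}=1$ and $K_i=K(K_{i+1},N,A)$ for $i=m,\dots,1$. Suppose that $[0,T]$ is $K_1$-long. Then it contains a $K_1$-critical interval $J_1$, on which we put the weight $\mu_1=0$.

Applying Lemma 4.3 repeatedly gives intervals $J_1\supset\dots\supset J_{m+1}$, indices $z_i\in J_i$ to the right of $J_{i+1}$, and weights $\mu_{i+1}=\mu_i+\nu_i/r_i$. Here $r_i=R(J_i)>0$, and $(J_i,\mu_i)$ has order $K_i$.

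Lemma 4.1, applied to $z_m<\dots<z_1$, yields $k>j>i$ for which, by Lemma 4.3(i),

$$F(z_k,z_i)-F(z_j,z_i)\ge\frac{r_ir_j}{16N\lambda^2}=2\eta r_ir_j .$$

But $z_k,z_j\in J_j$, so the left side is at most $\nu_i(J_j)\le r_i\mu_j(J_j)\le\eta r_ir_j$. This contradiction shows that $C=K_1$ will do. □

The constant obtained in this way grows very rapidly with $N$, and we have not tried to reduce it.

## 5. Convergence when the criterion holds

**Theorem 5.1.** *Assume 2.1–2.3 and (1.4).*

(a) *Inequality (1.5) holds for all $T$, with $C$ depending only on $N,\sigma,\tau,\beta$.*

(b) *If $\{x^n\}$ is bounded, then it converges, and*

$$\sum_n\sqrt{d(x^{n+1}\|x^n)}<\infty,\qquad\sum_n|x^{n+1}-x^n|<\infty .$$

*Its limit solves (1.1) if $\sum\omega_n=\infty$. The same is true if $l$ is finite and differentiable on the open orthant and Armijo's rule is used.*

(c) *The sequence is bounded if $\{x:l(x)\le l(x^0)\}$ is bounded, or if (1.1) has a solution and $\sup\omega_n<\infty$.*

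**Proof.** Part (a) follows from Lemma 3.2 and Proposition 4.4.

(b) Since $x^0>0$, the right side of (1.5) is bounded in $T$, so the first series converges. By (2.3) and boundedness so does the second. Let $x^*$ be the limit of the iterates. Then $l(x^*)\le l(x^n)$ by lower semicontinuity, and $\sum v_n^2<\infty$ by Lemma 3.1. For every $z$ with $l(z)<\infty$, summing (3.2) gives

$$d(z\|x^T)+[l(x^*)-l(z)]\sum_{n<T}\omega_n\le d(z\|x^0)+\beta\sum_nv_n^2 . \tag{5.1}$$

If $\sum\omega_n=\infty$, this forces $l(x^*)\le l(z)$.

Suppose instead that Armijo's rule is used and $\sum\omega_n<\infty$. Taking $z=x^0$ in (5.1) shows that $d(x^0\|x^T)$ is bounded, so $x^*>0$. If $\nabla l(x^*)\ne0$, then $\omega_n$ is bounded away from zero by Section 2, a contradiction. Thus $\nabla l(x^*)=0$.

(c) The first case holds because $l(x^n)$ decreases. In the second, (2.2) gives $\sum v_n^2<\infty$. For a solution $z$, (3.2) then bounds $d(z\|x^n)$, and (2.3) bounds $x^n$. □

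## 6. Divergence when the criterion fails

Assume now that $\sigma<1/2$ and that $\psi(t_0)>t_0$ for some $|t_0|\le\tau$. Fix $\sigma<\sigma_1<\sigma_2<\sigma_3<1/2$ with $\sigma_1<2\sigma$. We first eliminate the objective function from the problem.

**Lemma 6.1.** *Let $x^{n+1}=x^n\varphi(t^n)$ be a bounded sequence of positive vectors, with $\|t^n\|_\infty\le\tau$ and*

$$\langle t^n,x^n-x^c\rangle\ge\sigma_2v_n^2>0\qquad\text{for all }c>n. \tag{6.1}$$

*Then it is generated by (1.2) with Armijo's rule, for some $C^\infty$ convex function $l$ on $\mathbb R^N$ with compact level sets.*

**Proof.** Put

$$a_n(x)=\langle t^n,x-x^n\rangle+\sigma_1v_n^2,\qquad\delta_n=\tfrac12\min(\sigma_1,\sigma_2-\sigma_1)\,v_n^2 .$$

Then $a_n(x^n)\ge2\delta_n$, and $a_n(x^c)\le-2\delta_n$ for $c>n$. Let $\chi$ be a $C^\infty$ convex function with $\chi(s)=\max(s,0)$ for $|s|\ge1$. Define the smoothed maximum

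$$S_nf=f+\frac{\delta_n}{\omega_n}\,\chi\Big(\frac{a_n-\omega_nf}{\delta_n}\Big).$$

Since $0\le\chi'\le1$, this expression is convex and nondecreasing in $(a_n,f)$. So $S_n$ preserves the class of nonnegative $C^\infty$ convex functions. For $f\ge0$ we have $S_nf=f$ where $a_n\le-\delta_n$, and $S_nf=a_n/\omega_n$ where $a_n-\omega_nf\ge\delta_n$.

Let $l_k=S_0S_1\cdots S_k0$. As $\omega_k\to\infty$, the function $S_k0$ tends to zero locally uniformly with all its derivatives. Starting from $\omega_0=1$, we can therefore choose powers of two $\omega_k$ successively, so large that

- $l_k-l_{k-1}$ and its derivatives up to order $k$ are bounded by $2^{-k}$ on $\{|x|\le k\}$;
- $\omega_n(S_{n+1}\cdots S_k0)(x^n)<\delta_n$ for all $n<k$;
- $\sigma_1v_k^2/\omega_k\le(\sigma_1-\sigma)v_{k-1}^2/\omega_{k-1}$.

By the second condition, $l_k=a_n/\omega_n$ near $x^n$ whenever $k\ge n$. Put $l=\lim_kl_k+\chi(|x|^2-D)$, where $D>1+\sup_n|x^n|^2$. This is a nonnegative $C^\infty$ convex function with compact level sets, and

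$$\nabla l(x^n)=t^n/\omega_n,\qquad l(x^n)=\sigma_1v_n^2/\omega_n .$$

The third condition makes $\omega_n$ admissible. A parameter $\omega\ge2\omega_n$ would require a decrease of at least $2\sigma v_n^2/\omega_n>l(x^n)$, which is impossible. □

We construct such a sequence in the variables

$$x=(p,y,w,q)\in\mathbb R\times\mathbb R^7\times\mathbb R^2\times\mathbb R,$$

and write $U=(p,y)$. The coordinate $p$ will oscillate between $1$ and $2$. Its motion is paid for by decreases of $d(\mathbf 1\|y)$, which are replenished by overshooting steps. The coordinates $w$ and $q$ absorb the violations of (6.1) that this produces.

The failure of (1.4) is used only in the next lemma. By *taking the step $t$* we mean multiplying by $\varphi(t)$.

**Lemma 6.2.** *There are $M>0$, $0<\theta<1$, and a finite list of steps in $[-\tau,\tau]^2$, each orthogonal to $(1,M)$, which together multiply both coordinates by $\theta$.*

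We call this list the *cycle*.

**Proof.** For a large integer $M$ and $|s-\psi(t_0)|\le1$, take the step $(t_0,-t_0/M)$ followed by $M$ steps $(-s/M,s/M^2)$. The logarithms of the two coordinates decrease by

$$A_1(s)=\psi(t_0)-s+O(M^{-1}),\qquad A_2(s)=(s-t_0)/M+O(M^{-2}).$$

The continuous function $A_1-A_2$ changes sign, so it vanishes at some $s$. There $(1+M)A_1=A_1+MA_2=\psi(t_0)-t_0+O(M^{-1})>0$. Put $\theta=e^{-A_1}$. □

Let $U\ne U'$ be positive vectors in $\mathbb R^8$. For each large integer $k$, the intermediate value theorem provides

$$t=k^{-1}\log(U/U')+O(k^{-2})$$

with $\operatorname{sign}t_j=\operatorname{sign}(U_j-U_j')$ and $U\varphi(t)^k=U'$. We call these $k$ equal steps a *slide*. Its points lie on the *arc* $U^{1-s}U'^{\,s}$, $0\le s\le1$, along which $\langle t,\cdot\rangle$ decreases. For large $k$, each of its steps $U^n\to U^{n+1}$ satisfies

$$\langle t,U^n-U^{n+1}\rangle\ge\tfrac12\sum_jU_j^nt_j^2 . \tag{6.2}$$

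The slide is *safe* for a set $\mathcal Z$ if, for all large $k$, we have $\langle t,U'-Z\rangle\ge0$ for every $Z\in\mathcal Z$.

Put $\mathcal B(\rho)=[1,2]\times\{y:|y-\mathbf 1|\le\rho\}$, and let $\mathbf e$ be the first unit vector of $\mathbb R^7$.

**Lemma 6.3.** *Let $0<\rho\le1/2$ and $\{p_0,p_1\}=\{1,2\}$. There are $\rho'\in(0,\rho)$ and a route in $\mathcal B(\rho)$ from $(p_0,\mathbf 1+\rho\mathbf e)$ to $(p_1,\mathbf 1+\rho'\mathbf e)$, made of finitely many slides and single steps, called jumps, such that*

(i) *every slide is safe for $\mathcal B(\rho')$;*

(ii) *a jump $t$ taken at $U$ satisfies $\|t\|_\infty\le\tau$ and $\langle t,U-Z\rangle\ge\sigma_2\sum_jU_jt_j^2$, for all $Z\in\mathcal B(\rho')$ and all later points $Z$ of the route, arcs included.*

**Proof.** Write $y=\mathbf 1+\xi$ and $E(\xi)=d(\mathbf 1\|\mathbf 1+\xi)$. Along each ray from the origin, $E$ increases from $0$ to $\infty$ with positive derivative.

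*The jumps.* Let $E_0>0$ and $0<\epsilon<1$. Choose unit vectors $u_1,\dots,u_m\in\mathbb R^6$ with

$$\langle u_i,u_k\rangle\le1-(1+2/\sigma_3)\epsilon\qquad(i\ne k).$$

The sphere has dimension five, so we can have $m\ge\text{const}\cdot\epsilon^{-5/2}$. Define

$$\xi_i=r_i(1,u_i),\qquad\nu_i=(\epsilon-1,u_i),\qquad t^{(i)}=\frac{r_i\epsilon}{\sigma_3|\nu_i|^2}\,\nu_i,$$

where $r_i>0$ is determined by $E(\xi_i)=E_0$. Then $\langle t^{(i)},\xi_i\rangle=\sigma_3|t^{(i)}|^2$ and $r_i\epsilon\le|t^{(i)}|\le r_i\epsilon/\sigma_3$.

The $i$th jump leaves $p$ fixed and takes the step $t=t^{(i)}$ in $y$, from $\xi_i$ to a point $\xi_i^+$. As $E_0\to0$, uniformly in $\epsilon$ and $u_i$, we have $\xi_i^+=\xi_i-t+o(|t|)$ and

$$E(\xi_i^+)-E_0=\langle\xi_i,\varphi(t)-\mathbf 1\rangle+\sum_j[\varphi(t_j)-1-\log\varphi(t_j)]=(\tfrac12-\sigma_3+o(1))|t|^2 .$$

Fix $E_0$ so small that $\{E\le2E_0\}\subset\{|\xi|<\rho\}$ and that every jump has $\|t\|_\infty\le\tau$ and

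$$|\xi_i^+-\xi_i+t|\le\tfrac12|t|,\qquad\sigma_2\sum_jy_jt_j^2<\sigma_3|t|^2,\qquad E(\xi_i^+)-E_0\ge\tfrac12(\tfrac12-\sigma_3)|t|^2 .$$

The $r_i$ are now bounded below, so the total gain $\sum_i(E(\xi_i^+)-E_0)$ is at least $\text{const}\cdot\epsilon^{-1/2}$. Fix $\epsilon$ so small that this gain exceeds $1$, and that each $\xi_i^+$ has positive first coordinate and $E(\xi_i^+)\le2E_0$.

The half-space $H_i=\{\xi:\langle\nu_i,\xi\rangle\le0\}$ contains $\mathbf e$. It contains $\xi_i^+$, because $\langle t^{(i)},\xi_i^+\rangle\le(\sigma_3-\frac12)|t^{(i)}|^2$. For $k\ne i$ it contains $\xi_k$ and $\xi_k^+$, because

$$\langle\nu_i,\xi_k\rangle\le-2r_k\epsilon/\sigma_3,\qquad|\nu_i|\,|\xi_k^+-\xi_k|\le\tfrac32r_k\epsilon/\sigma_3 .$$

For the $i$th jump, the inequality in (ii) holds strictly whenever the $\xi$-part of $Z$ lies in $H_i$.

*The slides.* Let $\xi_0^+$ and $\xi_{m+1}$ be the positive multiples of $\mathbf e$ at which $E$ equals $2E_0$ and $E_0$, respectively. For $0\le i\le m$, the segment from $\xi_i^+$ to $\xi_{i+1}$ avoids the origin. Rescale its points radially so that $E$ decreases linearly in the parameter. This gives smooth curves in $\{E\le2E_0\}$, and those following the $i$th jump lie in $H_i$.

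Along these curves let $p$ move from $p_0$ to $p_1$ in proportion to the accumulated decrease of $E$. The total decrease exceeds $1$, so $|\dot p|<-\dot E$. Hence

$$\langle-\dot U/U,\,U-Z\rangle\ge-\dot E-|\dot p|>0\qquad\text{for all }Z\in\mathcal B(0).$$

Replace each curve by slides between the points of a fine partition. By uniform continuity, we can arrange that the arcs stay in $\mathcal B(\rho)$, that the inequalities in (ii) remain strict on them, and that each slide satisfies

$$\langle\log(U/U'),\,U'-Z\rangle>0\qquad\text{for all }Z\in\mathcal B(0). \tag{6.3}$$

Begin the route with the slide from $\rho\mathbf e$ to $\xi_0^+$, which also satisfies (6.3).

By compactness, (6.3) and the inequalities in (ii) extend from $\mathcal B(0)$ to $\mathcal B(\rho')$ for some $0<\rho'<|\xi_{m+1}|$. So all slides constructed so far are safe for $\mathcal B(\rho')$. End the route with the slide from $\xi_{m+1}$ to $\rho'\mathbf e$. Its arc lies in every $H_i$. It is safe because it only decreases $y_1$, and $y_1\le1+\rho'$ on $\mathcal B(\rho')$. □

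A slide may still violate (6.1) with respect to later points of its own route. We compensate by letting $w$ grow along the route, after making it extremely small by means of the cycle.

**Lemma 6.4.** *Some nonconvergent sequence in $\mathbb R^{11}$ satisfies the hypotheses of Lemma 6.1.*

**Proof.** Starting from $\rho_1=1/2$ and $p=1$, apply Lemma 6.3 repeatedly. The $k$th route lies in $\mathcal B(\rho_k)$, has $\rho'=\rho_{k+1}$, and carries $p$ to the other end of $[1,2]$.

Fix $\tau_1\in(0,\tau]$ with $\varphi(\tau_1)<1<\gamma$, where $\gamma=\varphi(-\tau_1)$. Write $W=w_1+w_2$, and start $w$ on the ray through $(1,M)$ with $W=1$. Round $k$ has three phases.

- **I.** $U$ rests, and $w$ takes steps $(\tau_1,\tau_1)$. This stops when $W$ reaches a value $V_k$ at most one quarter of every value it took up to the start of the round.
- **II.** $U$ rests, and $w$ runs through the cycle a number of times.
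- **III.** $U$ follows the $k$th route, while $w$ takes the step $(-\tau_1,-\tau_1)$ at each iteration.

Choose the numbers of steps in the slides backwards along the route. If $i$ steps of the route follow a given slide, subdivide that slide so finely that (6.2) and the safety inequality hold, and

$$2|t|\le\tau_1(1-\gamma^{-1})\,\theta V_k\gamma^{-i}. \tag{6.4}$$

Then choose the number of cycles in phase II so that the round ends with $\theta V_k<W\le V_k$.

Outside phase II, $w$ lies on the ray. Let $C_0\ge1$ bound the ratio of any two values of $W$ within a cycle started on the ray. From phase II of round $k$ onwards, $W\le C_0V_k$. We claim that for all $c>n$, with $C_1=\tau(1+C_0)$,

$$\langle t_U^n,U^n-U^c\rangle+\langle t_w^n,w^n-w^c\rangle\ge\sigma_2\sum_jU_j^n(t_{U,j}^n)^2-C_1W_n . \tag{6.5}$$

If step $n$ belongs to phase I, then $t_U^n=0$ and $W_c\le C_0W_n$, which suffices.

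If it belongs to phase II, again $t_U^n=0$. Either $w^c$ is on the ray, and hence orthogonal to $t_w^n$, or it belongs to phase II of this or a later round, and then $W_c\le C_0W_n$. Both cases give (6.5).

In phase III the $w$-term equals $\tau_1(W_c-W_n)\ge-\tau W_n$. For a jump, (6.5) therefore follows from Lemma 6.3(ii). For a step of a slide, split $U^n-U^c$ at $U^{n+1}$ and use (6.2). The remaining term $\langle t_U^n,U^{n+1}-U^c\rangle$ is nonnegative if $U^c$ belongs to the same slide. By safety, it is also nonnegative if $U^c$ belongs to a later round.

In the remaining case $U^c$ lies further along the same route. Let $W'\ge\theta V_k\gamma^{-i}$ be the value of $W$ at the end of the slide. Then $W_c\ge W'$ and $W_n\le W'/\gamma$. By (6.4), and since $\mathcal B(1/2)$ has diameter less than $2$,

$$\tau_1(W_c-W_n)\ge2|t_U^n|\ge|\langle t_U^n,U^{n+1}-U^c\rangle| .$$

This proves (6.5).

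It remains to define $q$. Up to the factor $C_0$, $W$ varies geometrically in each phase, at rates independent of $k$. Also $V_k\le4^{-k}$. Hence $\sum_n\sqrt{W_n}<\infty$. Put

$$t_q^n=2\sqrt{(C_1+\tau^2)W_n}.$$

After discarding finitely many initial terms, $t_q^n\le\tau$ and $1-\varphi(t_q^n)\ge\frac34t_q^n$. The numbers $q^n=\prod_{i\ge n}\varphi(t_q^i)^{-1}$ obey the iteration and decrease to $1$. For $c>n$,

$$t_q^n(q^n-q^c)\ge\tfrac34q^n(t_q^n)^2\ge\sigma_2q^n(t_q^n)^2+(C_1+\tau^2)W_n .$$

The $w$-part of $v_n^2$ is at most $\tau^2W_n$, so adding this to (6.5) gives (6.1). The sequence is bounded, and $p$ takes each of the values $1$ and $2$ infinitely often. □

Theorem 5.1 and Lemmas 6.1 and 6.4 together give the criterion.

**Theorem 6.5.** *Let $\varphi$ satisfy 2.2 and let $0<\sigma<1/2$. The following are equivalent.*

(a) *$\varphi(t)\ge e^{-t}$ for all $|t|\le\tau$.*

(b) *In every dimension, every bounded sequence (1.2) satisfying 2.1 and 2.3 has $\sum_n\sqrt{d(x^{n+1}\|x^n)}<\infty$.*

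(c) *For every $C^\infty$ convex function on $\mathbb R^{11}$ with compact level sets and every $x^0>0$, the sequence generated by (1.2) with Armijo's rule converges.*

Unbounded parameters are essential to the counterexample. To see this, let $z$ be an accumulation point of a bounded admissible sequence, for any multiplier. As long as $z\le2x^n$, (3.1) and Lemma 3.1 give $d(z\|x^{n+1})\le d(z\|x^n)+O(v_n^2)$. If the $\omega_n$ are bounded, then $\sum v_n^2<\infty$. So once $d(z\|x^n)$ is small at a late index it stays small, and $x^n\to z$. A local argument of this kind appears in Iusem [10].

The bound $1/2$ on $\sigma$ cannot be raised either. For $\varphi(t)=1-t$, the same two results bound the increment of $d(z\|x^n)$ by $(\frac12-\sigma+o(1))v_n^2$ as $x^n$ approaches $z$. So bounded sequences converge when $\sigma>1/2$. We do not settle the case $\sigma=1/2$, or the least dimension in which divergence can occur.

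## 7. Applications

**7.1 Particular multipliers.** Condition (1.4) holds for $1/(1+t)$ with any $\tau<1$, and with equality for $e^{-t}$. It fails for $1-t$, however small $\tau$ is. It also fails for $(1-t/2)^2$, which describes gradient descent after the substitution $x=u^2$. Thus, with uncapped Armijo steps and $\sigma<1/2$, the two explicit algorithms compared in [8] differ in whether they always converge, although they agree to first order.

**7.2 Linear models.** Let $P$ be a nonnegative matrix with no zero row or column, and let $b\ge0$. Let $l(x)$ be $|Px-b|^2$ or the emission tomography objective $d(b\|Px)$. We may add any nonnegative, lower semicontinuous, convex penalty that is finite and differentiable on the open orthant. The level sets of $l$ are bounded. By Theorem 5.1, Eggermont's explicit algorithm with Armijo's rule converges to a minimizer along a path of finite length, with no Lipschitz constant and no cap on $\omega_n$. The counterexample of Section 6 uses a specially constructed objective, and we draw no conclusion from it about the relaxed EM algorithm for these models.
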